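# Learning Binary Latent Variable Models with Unknown Noise Covariance: Six Moments Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear models with dependent binary hidden units can be learned from the eigenpairs of a third order tensor, provided the Gaussian noise is spherical. We determine the cost of removing this proviso. We construct two models with different weight matrices whose moments agree through order five. Both satisfy the non-degeneracy conditions of the tensor eigenpair method. One has noise covariance $\sigma^2I$, and in the other two of the noise variances are slightly changed. Consequently, every estimator needs $\Omega(\sigma^{12})$ samples. Conversely, six moments determine every rigid model, for any number of hidden units and any noise covariance. Together these results give the minimax rate $\min\{1,\sigma^6/\sqrt n\}$. We also locate the obstruction: it requires two units that are on with probability exactly $1/2$, and without them the sharp sample complexity is $\sigma^{10}$.

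## 1 Introduction

We study the limits of learning the model

$$x=W^\top h+\xi,\qquad \xi\sim\mathcal N(0,\Sigma). \tag{1}$$

Here $h\in\{0,1\}^d$ has an unknown law $P$ and is independent of $\xi$. The matrix $W\in\mathbb R^{d\times m}$ has rank $d\ge2$, and is to be estimated from $n$ independent copies of $x$. Such models arise in overlapping clustering, bioinformatics and digital source separation [9, 12, 14].

Jaffe, Weiss, Carmi, Kluger and Nadler [11] treat the case $\Sigma=\sigma^2I$. They compute candidates from the first three moments and filter them by a goodness of fit test. Under two non-degeneracy conditions on $P$, their estimator converges at rate $n^{-1/2}$. In their genetics application the noise is not spherical, and they use a variant based on matrix and tensor completion. This raises the question of how far their guarantee extends when $\Sigma$ is unknown.

Neighboring results suggest that one more moment should be enough. If $\Sigma$ is known, four moments determine any identifiable $W$ through the constant modulus criterion [14], however the units depend on each other. If the units are independent fair bits, four moments determine $W$ for arbitrary unknown $\Sigma$ [3, 6]. In both cases $O(\sigma^8)$ samples suffice at noise level $\sigma$.

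On the other hand, (1) is a mixture of $K=2^d$ Gaussians with a common unknown covariance, and such mixtures can require $2K$ moments [15]. Their generic identifiability is studied in [1], the recovery of their latent span from cumulants in [8], and their minimax rates in high dimension in [7]. The hard instances in [7, 15] have collinear means, so they do not apply to (1). Hardt and Price [10] prove a $\sigma^{12}$ bound for two Gaussians, but their components have different variances, which (1) also excludes. To our knowledge, no lower bound beyond $\sigma^8$ was known for (1).

**A moment matching approach.** We show that the correct number of moments is six.

- Five moments do not determine $W$, even under the conditions of [11] and with independent noise coordinates of almost equal variance (Theorem 1).
- Every estimator has worst-case error $\Omega(\min\{1,\sigma^6/\sqrt n\})$ on such models (Theorem 2).
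- Six moments determine $W$ stably for every $d$, and the resulting estimator attains this rate (Theorem 3).

Thus dependent units and an unknown covariance can each be handled with $\sigma^8$ samples, while together they require $\sigma^{12}$. The reason is that a correlation between two units can be offset by changing the weights and the noise together, leaving no trace below order six.

**Paper outline.** Section 2 contains definitions and a testing bound. Section 3 exhibits the cancellation for symmetric hidden units, and Section 4 gives the main construction. The matching upper bound is in Section 5. The proofs appear in the appendices.

## 2 Preliminaries

**Notation.** We write $s=2h-\mathbf 1\in\{\pm1\}^d$ and call unit $i$ *fair* if $\mathbb E s_i=0$. The loss is $\operatorname{dist}(W,W')=\min_\Pi\|W-\Pi W'\|_F$, where $\Pi$ ranges over permutation matrices. For a polynomial $f$, $\|f\|$ is the norm of its coefficient vector. The density of $\mathcal N(0,\tau^2I)$ is $\varphi_\tau$. Finally,

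$$H_2=\begin{pmatrix}1&1\\1&-1\end{pmatrix},\qquad H_4=H_2\otimes H_2,\qquad J=\operatorname{diag}(1,-1).$$

**Non-degeneracy conditions.** In population form, the conditions of [11] are:

- **(I)** $P$ is *rigid*: if $u\neq0$ and $u^\top h\in\{0,1\}$ almost surely, then $u\in\{e_1,\dots,e_d\}$.
- **(II)** The matrix $\mathbb E[s_i\,hh^\top]$ is nonsingular for every $i$.

Every law of full support is rigid. Condition (II) makes the relevant tensor eigenpairs Newton-stable.

**Matching pairs.** For a symmetric matrix $N$, possibly indefinite, let $G_N=\exp(\frac12\sum_{i,j}N_{ij}\partial_i\partial_j)$. This operator is a bijection on polynomials of degree at most $r$, and $G_NG_{N'}=G_{N+N'}$. For $N\succeq0$ it is convolution with $\mathcal N(0,N)$.

**Definition 1.** Fix $W_+$, $W_-$ and a symmetric matrix $\Delta$. Two signed measures $\pi_\pm$ on $\{0,1\}^d$ *match to order $r$* if

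$$\int f(W_+^\top h)\,d\pi_+=\int (G_\Delta f)(W_-^\top h)\,d\pi_-\qquad\text{whenever }\deg f\le r.$$

For probability measures, this says that the models $(W_+,\pi_+,\Sigma)$ and $(W_-,\pi_-,\Sigma+\Delta)$ have the same moments through order $r$. We allow signed measures because matching pairs then form a linear space.

Equal moments make models hard to distinguish at high noise. This principle is standard [4, 5, 15], and we use it in the following form.

**Lemma 1.** *Let two models $(W_\pm,P_\pm,\Sigma_\pm)$, with observed laws $Q_\pm$, have the same moments through order $r\ge1$. Suppose that $\sigma\ge2$, $\|W_\pm\|\le C$, $\|\Sigma_\pm-\sigma^2I\|\le1$, and that their parameters are within distance $\delta$. Then*

$$\chi^2(Q_+\|Q_-)\le C'\delta^2\sigma^{-2(r+1)},$$

*where $C'$ depends only on $C,d,m,r$.*

## 3 Lower bounds for symmetric hidden units

The cancellation is easiest to see near independent fair units. Let $m=d\ge4$, and let $\mathcal R$ be the space of symmetric matrices $R$ with zero diagonal and $R\mathbf 1=0$. Its dimension is $d(d-3)/2$. For small $R\in\mathcal R$ put

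$$W_R=I-R,\qquad P_R(h)=2^{-d}\Big(1+\sum_{i<j}R_{ij}s_is_j\Big),\qquad \Sigma_R=\sigma^2I+R/4. \tag{2}$$

To first order in $R$, the cumulant generating function of $2x-\mathbf 1$ changes by

$$\sum_{i<j}R_{ij}\,(t_i-\tanh t_i)(t_j-\tanh t_j). \tag{3}$$

Since $t-\tanh t=t^3/3+O(t^5)$, this change begins in degree six.

**Proposition 1.** *For $\sigma\ge1$ and every small neighborhood $\mathcal U$ of $0$ in $\mathcal R$, the family (2) satisfies*

$$\liminf_{n\to\infty}\ \inf_{\hat W}\ \sup_{R\in\mathcal U}\ n\,\mathbb E\operatorname{dist}(\hat W,W_R)^2\ \ge\ d(d-3)(2\sigma)^{12}.$$

The cancellation can also be exact, already with four units.

**Example 1.** Let $d=4$, $\delta=\pm\sqrt{3/10}$ and $V=(1,1,1+\delta,1-\delta)$. The map $z=H_4s/2$ sends eight vertices of the cube to the points $\pm2e_a$. It sends the other eight to the points of $\{\pm1\}^4$ with a fixed product of coordinates. Give each of the latter mass $1/20$, and give each of $\pm2e_a$ mass $(V_a-2/5)/8>0$.

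The odd cumulants of $z$ vanish, and its covariance is $\operatorname{diag}(V)$. Up to the order of indices, its only nonzero fourth cumulants are

$$\kappa_{aaaa}=4V_a-3V_a^2-\tfrac65,\qquad \kappa_{aabb}=\tfrac25-V_aV_b\quad(a\neq b),$$

and $\kappa_{1234}$, which does not depend on $\delta$. For $a=3,4$, the relation $\delta^2=3/10$ gives $\kappa_{aaaa}=-\frac53(V_a-\frac25)^2$. Set

$$W_\delta^\top=D_\delta H_4,\qquad D_\delta=\operatorname{diag}\big(1,\,1,\,(\tfrac35+\delta)^{-1/2},\,(\tfrac35-\delta)^{-1/2}\big).$$

Then $W_\delta^\top h=D_\delta z+2e_1$ has the same cumulants of orders $1,3,4,5$ for both signs of $\delta$. Its two covariance matrices are diagonal, so diagonal noise can equalize them. We obtain two rigid models with equal moments through order five and different weight matrices.

These models violate condition (II). Indeed, if $s$ and $-s$ have the same law, then $\mathbb E[s_ihh^\top]$ has rank at most two. We show next that imposing (II) does not remove the obstruction.

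## 4 Lower bounds under the non-degeneracy conditions

**Theorem 1.** *There is an absolute constant $d_0$ such that for all $m\ge d\ge d_0$ there are $c,C,\rho_0>0$ with the following property. For each $0<\rho\le\rho_0$ there exist $(W_+,P_+)$, $(W_-,P_-)$ and $\varepsilon\in(-1,1)$ such that:*

1. *The singular values of $W_\pm$ lie in $[c,C]$. Both $P_\pm$ give mass at least $c$ to every point and satisfy (I)–(II).*
2. *$\operatorname{dist}(W_+,W_-)\ge c\rho$, and $\|W_+-W_-\|_F+\|P_+-P_-\|_1+|\varepsilon|\le C\rho$.*
3. *For every $\sigma\ge1$, the two models have the same moments through order five when*
$$\Sigma_+=\sigma^2I,\qquad \Sigma_-=\operatorname{diag}(\sigma^2+\varepsilon,\ \sigma^2-\varepsilon,\ \sigma^2,\dots,\sigma^2).$$

**Construction outline.** We begin with two planar models that differ only in covariance through order five. They cannot be used directly, because (1) has no intercept, so $h=0$ must be sent to the same point by both models. We arrange this with auxiliary units. We then enforce (II) by moving within the linear space of matching pairs.

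**A planar pair.** Let $s\in\{\pm1\}^2$ have law $(1+\rho s_1s_2)/4$, and define

$$a_\rho=[(1+\rho)(1+3\rho)]^{-1/4},\qquad B_\rho=\tfrac12\operatorname{diag}(a_\rho,a_{-\rho})H_2.$$

The vector $B_\rho s$ equals $(\pm a_\rho,0)$ with total probability $(1+\rho)/2$, and $(0,\pm a_{-\rho})$ otherwise. Its odd cumulants vanish. Its fourth cumulants are

$$\kappa_{1111}=\kappa_{2222}=-\tfrac14,\qquad \kappa_{1112}=\kappa_{1222}=0,\qquad \kappa_{1122}=-\tfrac14a_\rho^2a_{-\rho}^2(1-\rho^2). \tag{4}$$

All of these are even in $\rho$. Its covariance is $\operatorname{diag}(v_\rho,v_{-\rho})$, where $v_\rho=a_\rho^2(1+\rho)/2$. Near zero, $a_\rho=1-\rho+O(\rho^2)$ and $v_\rho=(1-\rho)/2+O(\rho^2)$.

**Aligning the origins.** For a large constant $T$, put

$$\gamma_\rho=T-v_\rho,\qquad \Gamma_\rho=\operatorname{diag}(\gamma_\rho,\gamma_{-\rho}),\qquad \varepsilon=\frac1{\gamma_\rho}-\frac1{\gamma_{-\rho}},\qquad \lambda=\frac{a_{-\rho}\gamma_\rho-a_\rho\gamma_{-\rho}}{\gamma_\rho-\gamma_{-\rho}}.$$

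The function $\lambda$ is even in $\rho$ and extends analytically to $\rho=0$ with value $2T$. It is chosen so that $y_0=((a_\rho-\lambda)/\gamma_\rho,\,0)$ is even in $\rho$.

Add two groups of $k$ binary units. Denote them by $b\in\{0,1\}^{2k}$, and let $S\in\{0,\dots,k\}^2$ hold the two group sums. For $h=(h_1,h_2,b)$ and $s=(s_1,s_2)$, define

$$\ell=\tfrac\lambda2H_2(2S/k-\mathbf 1),\qquad y=\Gamma_\rho^{-1}(\ell-B_\rho s),\qquad W_\rho^\top h=(y-y_0,\ b). \tag{5}$$

At $h=0$ we have $y=y_0$, so the last map is linear. It is block triangular and invertible, of size $d_1=2+2k$. From now on, matching refers to $W_\pm=W_{\pm\rho}$ and $\Delta=\operatorname{diag}(\varepsilon,-\varepsilon,0,\dots,0)$.

**Lemma 2.** *There are constants $T$ and $k\ge11$, and strictly positive laws $P_\rho$ on $\{0,1\}^{d_1}$ depending smoothly on $\rho$ near $0$, such that $P_\rho$ and $P_{-\rho}$ match to order five.*

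**Enforcing condition (II).** Pairs that match only to order four are plentiful, in the following sense.

**Lemma 3.** *Let $\rho\ne0$ be small, and fix $i\le d_1$ and a sign $\pm$. As $(\pi_+,\pi_-)$ ranges over the signed pairs matching to order four, $\int s_i\,d\pi_\pm$ takes a nonzero value, and $\int s_ih\,d\pi_\pm$ takes every value in $\mathbb R^{d_1}$.*

The product of such a pair with a signed measure of mass zero on further units matches to order five. Appendix E shows that $d_1$ further units supply enough perturbations to make all the matrices in (II) nonsingular. This proves Theorem 1 with $d_0=2d_1$. Combining it with Lemma 1 gives a bound for all estimators, whether or not they are based on moments.

**Theorem 2.** *Let $m\ge d\ge d_0$. There is $c'>0$ such that for all $\sigma\ge2$ and $n\ge1$, some pair in Theorem 1 satisfies*

$$\inf_{\hat W}\ \max_{\pm}\ \mathbb P_\pm\Big(\operatorname{dist}(\hat W,W_\pm)\ge c'\min\{1,\sigma^6/\sqrt n\}\Big)\ge\frac13.$$

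**Scope of the bound.** For constant accuracy, the single pair with $\rho=\rho_0$ works for every $\sigma$. Hence $\Omega(\sigma^{12})$ samples are necessary even when (II) holds with a fixed margin. We do not claim a uniform margin as $\rho\to0$.

If the features are sufficiently redundant, a diagonal $\Sigma$ can be identified by factor analysis [2]. Theorem 1 shows that completion methods based on three moments need some such assumption on $W$. For correlated noise, no full rank $W$ is exempt. Given any $W$ of rank $d\ge d_0$, choose an invertible $M$ with $W=W_+M^\top$. Then $(W,P_+,\sigma^2I)$ and $(W_-M^\top,P_-,\sigma^2I+M\Delta M^\top)$ share five moments for all large $\sigma$.

## 5 Learning from six moments

Let $\mathcal K(W,P)$ collect the cumulants of $x$ of orders $1,3,4,5,6$. These do not depend on $\Sigma$. Given a parameter set $\Theta$ and the empirical cumulants $\hat{\mathcal K}$, define

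$$(\hat W,\hat P)\in\operatorname*{argmin}_{(W,P)\in\Theta}\|\mathcal K(W,P)-\hat{\mathcal K}\|. \tag{6}$$

**Theorem 3.** *Let $\Theta$ be a compact set of pairs $(W,P)$ with $W$ of rank $d$ and $P$ rigid. There is $L<\infty$ such that on $\Theta$,*

$$\operatorname{dist}(W,W')\le L\,\|\mathcal K(W,P)-\mathcal K(W',P')\|.$$

*The estimator (6) has error $O_P(\min\{1,\sigma^6/\sqrt n\})$, uniformly over $\Theta$, $\sigma\ge1$ and $\|\Sigma\|\le2\sigma^2$.*

Condition (II) is not needed here. The pairs in Theorem 1 all lie in one such compact set, so Theorem 2 is sharp in both $n$ and $\sigma$. We have not optimized the dependence on $d$ and $m$, and we make no claim about the runtime of (6).

**The role of fair units.** The same argument shows where the sixth moment is needed.

**Proposition 2.**

1. *If $P$ is rigid and has at most one fair unit, then the cumulants of orders $1,3,4,5$ determine $W$, up to row order, among all models (1) with $d$ units.*
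2. *For $d\ge d_0$, Theorem 1 remains true with "order five" replaced by "order four" and with no fair unit in either model.*

By compactness, part 1 gives any fixed accuracy from $O(\sigma^{10})$ samples on compact sets of such models. By part 2 and Lemma 1, this exponent cannot be lowered.

## References

[1] D. Agostini, C. Améndola and K. Ranestad. Moment identifiability of homoscedastic Gaussian mixtures. *Found. Comput. Math.*, 2021.

[2] T. W. Anderson and H. Rubin. Statistical inference in factor analysis. *Third Berkeley Symposium*, 1956.

[3] S. Arora, R. Ge, A. Moitra and S. Sachdeva. Provable ICA with unknown Gaussian noise, with implications for Gaussian mixtures and autoencoders. *NIPS*, 2012.

[4] A. Balanov, T. Bendory and D. Edidin. Sample complexity of weak-signal latent-variable models. arXiv:2610.24770, 2026.

[5] A. Bandeira, J. Niles-Weed and P. Rigollet. Optimal rates of estimation for multi-reference alignment. *Math. Stat. Learn.*, 2020.

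[6] M. Belkin, L. Rademacher and J. Voss. Blind signal separation in the presence of Gaussian noise. *COLT*, 2013.

[7] Q. D. Bui. Sharp dimension-dependent rates for Gaussian mixtures with an unknown common covariance. arXiv:2611.36146, 2026.

[8] Do Ngoc Tuan and Dao Quang Hiep. Optimal recovery from moments and polynomial-time density estimation for Gaussian location mixtures. arXiv:2611.36890, 2026.

[9] Y. Gu, C. Huang and Z. Xu. CRYSTAL: Cluster-geometry-inspired spectral algorithm for binary latent feature models. arXiv:2612.18930, 2026.

[10] M. Hardt and E. Price. Tight bounds for learning a mixture of two Gaussians. *STOC*, 2015.

[11] A. Jaffe, R. Weiss, S. Carmi, Y. Kluger and B. Nadler. Learning binary latent variable models: A tensor eigenpair approach. arXiv:1802.09656, 2018.

[12] M. Slawski, M. Hein and P. Lutsik. Matrix factorization with binary components. *NIPS*, 2013.

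[13] A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

[14] A.-J. van der Veen. Analytical method for blind binary signal separation. *IEEE Trans. Signal Process.*, 1997.

[15] Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.*, 2020.

## A Proof of Lemma 1

Let $z_\pm=W_\pm^\top h+\mathcal N(0,\Sigma_\pm-(\sigma^2-1)I)$, with $h\sim P_\pm$. These vectors have the same moments through order $r$, and their Gaussian parts have covariance between $0$ and $2I$. Subtract their common mean, and let $q_{\pm,\tau}$ be the density of $z_\pm+\mathcal N(0,\tau^2I)$. Up to this translation, $Q_\pm$ corresponds to $\tau^2=\sigma^2-1\ge3$.

For $\tau^2\ge3$, Jensen's inequality gives

$$\frac{q_{\pm,\tau}(x)}{\varphi_\tau(x)}=\mathbb E\exp\Big(\frac{x^\top z_\pm-\|z_\pm\|^2/2}{\tau^2}\Big)\ge\exp\big(-\mathbb E\|z_\pm\|^2/6\big).$$

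The divergence is therefore at most a constant times

$$F(\tau)=\int\frac{(q_{+,\tau}-q_{-,\tau})^2}{\varphi_\tau}=\sum_{j>r}\frac{\|\mathbb Ez_+^{\otimes j}-\mathbb Ez_-^{\otimes j}\|_F^2}{j!\,\tau^{2j}}.$$

To obtain the series, integrate out $x$ and expand the resulting kernel $\exp(z^\top z'/\tau^2)$. The expansion converges absolutely because $\mathbb E\exp(\|z_\pm\|^2/6)<\infty$. It follows that $F(\tau)\le(3/\tau^2)^{r+1}F(\sqrt3)$.

At $\tau^2=3$, both densities are Gaussian mixtures with bounded means and covariance between $3I$ and $5I$. Since $5<2\cdot3$, the derivatives of such mixtures with respect to their parameters are uniformly bounded in $L^2(dx/\varphi_{\sqrt3})$. Hence $F(\sqrt3)=O(\delta^2)$. ∎

## B Proof of Proposition 1

Put $\tau=2\sigma$. Since $R\mathbf 1=0$, the vector $y=2x-\mathbf 1$ is distributed as $(I-R)s+\mathcal N(0,\tau^2I+R)$. With $u=(I-R)t$, its cumulant generating function is

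$$\sum_i\log\cosh u_i+\log\Big(1+\sum_{i<j}R_{ij}\tanh u_i\tanh u_j\Big)+\frac{\tau^2\|t\|^2}2+\sum_{i<j}R_{ij}t_it_j.$$

Differentiating at $R=0$ gives (3).

At $R=0$, the coordinates of $y$ are independent with density $f(y)=\frac12[\varphi_\tau(y-1)+\varphi_\tau(y+1)]$. The function

$$g(y)=-f'(y)-\tfrac12[\varphi_\tau(y-1)-\varphi_\tau(y+1)]$$

satisfies $\int e^{ty}g(y)\,dy=(t\cosh t-\sinh t)e^{\tau^2t^2/2}$. By (3), the score in direction $R$ is $\sum_{i<j}R_{ij}\psi(y_i)\psi(y_j)$, where $\psi=g/f$. Since $\int g=0$, its variance is $\iota^2\sum_{i<j}R_{ij}^2$, where $\iota=\int g^2/f$.

We have $f\ge e^{-1/(2\tau^2)}\varphi_\tau$. The Hermite expansion of $g/\varphi_\tau$ then gives, for $\tau\ge2$,

$$\iota\le e^{1/8}\sum_{j\ge3,\ j\text{ odd}}\frac{(j-1)^2}{j!\,\tau^{2j}}\le\tau^{-6}.$$

Shrink $\mathcal U$ so that $\|R\|_F\le1/4$ on it, and order the rows of $\hat W$ to be closest to $I$. Distinct permutation matrices are at distance at least $2$, so $\operatorname{dist}(\hat W,W_R)\ge\min\{\|\hat W-W_R\|_F,1/4\}$.

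The family (2) is differentiable in quadratic mean, with nonsingular Fisher information. The local asymptotic minimax theorem [13, Theorem 8.11] therefore bounds the limiting risk below, for any bowl-shaped loss, by the expected loss of a centered Gaussian whose covariance is the inverse information. Apply it to $\min\{\|\cdot\|_F^2,M\}$ and let $M\to\infty$. Since $\|R\|_F^2=2\sum_{i<j}R_{ij}^2$, the resulting bound is $2\dim(\mathcal R)/\iota^2\ge d(d-3)\tau^{12}$. ∎

## C Proof of Lemma 2

Write $B_\pm=B_{\pm\rho}$, $\Gamma_\pm=\Gamma_{\pm\rho}$ and $y_\pm=\Gamma_\pm^{-1}(\ell-B_\pm s)$. Let $G=G_{\varepsilon J}$ act on the variable $y$. A *core pair of order $r$* consists of two signed measures $\omega_\pm$ on the points $(s,\ell)\in\{\pm1\}^2\times\mathbb R^2$ such that

$$\int f(y_+,\ell)\,d\omega_+=\int(Gf)(y_-,\ell)\,d\omega_-\qquad\text{whenever }\deg f\le r.$$

**A Gaussian core pair.** Draw $s$ from the planar law with parameter $\rho$, and let $\ell=B_\rho s+\eta$ with an independent $\eta\sim\mathcal N(0,\Gamma_\rho)$. Then $y=\Gamma_\rho^{-1}\eta$. The vector $(y,\ell)$ is centered, and its cumulants of order at least three are those of $(0,B_\rho s)$. Moreover,

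$$\operatorname{Cov}(\ell)=TI,\qquad\operatorname{Cov}(y,\ell)=I,\qquad\operatorname{Cov}(y)=\Gamma_\rho^{-1}=\Gamma_{-\rho}^{-1}+\varepsilon J.$$

By (4), the laws for $\rho$ and $-\rho$ form a core pair of order five.

**Discretization.** Given $s$, the vector $y$ is affine in $\ell$. We may therefore replace the conditional law of $\ell$ by any law with the same moments through order five. By (5), we need $\zeta=H_2\ell/\lambda$ to lie on the grid $\{-1,-1+2/k,\dots,1\}^2$.

At $\rho=0$, the conditional law of $\zeta$ is Gaussian with mean $s/(2T)$ and covariance $(2T-1)I/(4T^2)$. Fix $T$ so large that, for each $s$, the nodes of its $6\times6$ Gauss–Hermite rule lie in $(-1,1)^2$. Let $\mathbf m(\zeta)\in\mathbb R^{21}$ list the monomials of degree at most five. The Gaussian moment vector is a strictly positive combination of the vectors $\mathbf m(\zeta)$ at these nodes, and these vectors span $\mathbb R^{21}$.

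Both properties survive small displacements of the nodes. So for a large fixed $k\ge11$ we may take the nodes on the grid. By the spanning property, we can give every other grid point a small positive weight and correct the weights at the nodes.

The required moment vector is smooth in $\rho$. Correcting the weights through a fixed right inverse of the moment map keeps them positive and smooth near $\rho=0$.

**Lifting.** Spread each atom $(s,\ell)$ uniformly over the strings $b$ with the corresponding sums $S$. A product of $j$ distinct bits in group $g$ then has average

$$\frac{S_g(S_g-1)\cdots(S_g-j+1)}{k(k-1)\cdots(k-j+1)}. \tag{7}$$

Thus averaging replaces a monomial in $b$ by a polynomial in $\ell$ of no larger degree. This polynomial is the same for both signs, because $\lambda$ is even. The operator $G$ acts only on $y$ and commutes with the common shift $y_0$. Hence a core pair of order $r\le5$ on the grid lifts to a pair matching to order $r$. Lifting the pair constructed above gives $P_{\pm\rho}$. ∎

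## D Proof of Lemma 3

Replacing $\rho$ by $-\rho$ exchanges the two signs, so we treat $\pi_+$.

**Lifts with frozen bits.** Take any finitely supported core pair of order four. By polynomial interpolation, we can move it onto $S\in\{3,\dots,8\}^2$ while preserving, for each $s$, its moments in $\ell$ through order five. We can then freeze up to three bits at prescribed values and spread the remaining bits uniformly, subject to the sums $S$. This is possible because $k\ge11$. Formula (7) still applies with shifted values of $S_g$ and $k$, so the lifted pair matches to order four.

**A supply of core pairs.** Since $\Gamma_+-\Gamma_-$ is invertible,

$$X=B_+^{-1}(\ell-\Gamma_+y),\qquad Y=B_-^{-1}(\ell-\Gamma_-y)$$

are linear coordinates on the space of $(y,\ell)$. In these coordinates, $\omega_+$ is an arbitrary measure on $\{X\in\{\pm1\}^2\}$ and $\omega_-$ is an arbitrary measure on $\{Y\in\{\pm1\}^2\}$. The point $h=0$ corresponds to $X=Y=-\mathbf 1$.

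Let $\Phi_\pm(\alpha,\beta)=\int e^{\alpha^\top X+\beta^\top Y}d\omega_\pm$. The operator $G$ multiplies this exponential by $e^{Q(\alpha,\beta)}$, where $Q$ is a quadratic form with mixed part

$$\varepsilon\,\alpha^\top B_+^{-1}\Gamma_+J\,\Gamma_-B_-^{-\top}\beta=\frac{\varepsilon\gamma_\rho\gamma_{-\rho}}{a_\rho a_{-\rho}}\,\alpha^\top H_2JH_2\beta=t(\alpha_1\beta_2+\alpha_2\beta_1)$$

for a scalar $t$. Let $Q_1(\alpha)$ and $Q_2(\beta)$ be the unmixed parts, and write $\Phi_+=e^{Q_2}\Psi_+$ and $\Phi_-=e^{-Q_1}\Psi_-$. The pair has order four exactly when

$$\Psi_+=e^{t\alpha_1\beta_2}\,e^{t\alpha_2\beta_1}\,\Psi_-\qquad\text{through degree four}. \tag{8}$$

Finitely supported signed measures realize any finite list of moments. Thus, through degree four, $\Psi_+$ may be any series $\sum_se^{\alpha^\top s}f_s(\beta)$, and $\Psi_-$ any series $\sum_se^{\beta^\top s}\tilde f_s(\alpha)$.

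We solve (8) by products. For scalar variables $\alpha,\beta$ and $p,q\in\mathbb R$, set

$$\begin{aligned}
\psi_+&=(q\beta+c_1\beta^3)\cosh\alpha+(p+c_2\beta^2)\sinh\alpha, & \chi_+&=\cosh\alpha\cosh\beta+t\sinh\alpha\sinh\beta,\\
\psi_-&=(p\alpha+c_3\alpha^3)\cosh\beta+(q+c_4\alpha^2)\sinh\beta, & \chi_-&=\cosh\alpha\cosh\beta.
\end{aligned}$$

Both $\psi_\pm$ are odd, with linear part $p\alpha+q\beta$. The constants $c_1,\dots,c_4$ control the four cubic monomials separately. Choose them so that $\psi_+-e^{t\alpha\beta}\psi_-$ has no terms of degree below five. The difference $\chi_+-e^{t\alpha\beta}\chi_-$ has no terms of degree below four.

Evaluate the first factor of a product at $(\alpha_1,\beta_2)$ and the second at $(\alpha_2,\beta_1)$. Then $\psi_\pm\chi_\pm$, $\chi_\pm\psi_\pm$ and $\psi_\pm\psi_\pm$ all satisfy (8), with $(p,q)$ chosen freely in each factor $\psi$. We obtain core pairs of order four of three types.

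- **(A)** $\omega_+$ has mass zero, zero second moments and arbitrary first moments. These are sums of the first two products.
- **(B)** $\omega_+$ has arbitrary values of $\int X_1X_2$ and $\int X_1Y_1$, and all its other moments of degree at most two vanish. These come from the third product, with $(p,q)=(1,0)$ in the first factor.
- **(C)** $\omega_+$ is the centered probability measure of Appendix C. It satisfies $\mathbb E[YX^\top]=B_-^{-1}B_+\mathbb E[ss^\top]\to I$ as $\rho\to0$. In particular, $\mathbb E[X_1Y_2]\ne1$ for small $\rho$.

For $i\le2$, type (A) gives $\int s_i\,d\pi_+\neq0$. For $i>2$, use type (C) with $h_i$ frozen at $1$. This proves the first assertion.

**The second assertion.** The attainable vectors form a subspace. Suppose that $\int s_i\,u^\top h\,d\pi_+=0$ for all pairs matching to order four. We must show that $u=0$.

Take two bits in the same group, neither of them unit $i$. In a lift with $\int s_i\,d\pi_+\ne0$, freeze them first at $(1,0)$ and then at $(0,1)$. Subtracting shows that their coefficients in $u$ are equal.

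If $i>2$, it follows that $u^\top h=F+\theta h_i$, with $F$ affine in $(X,Y)$. Freezing $h_i=0$ in types (A) and (C) gives $F=0$. Freezing $h_i=1$ in type (C) then gives $\theta=0$.

If $i=1$, then $u^\top h=F$ is itself affine in $(X,Y)$, and $s_1=X_1$. Type (A) shows that $F$ has no constant term. Type (B) shows that it does not involve $X_2$ or $Y_1$. Since $F$ vanishes at $X=Y=-\mathbf 1$, it equals $\theta(X_1-Y_2)$ for some $\theta$. Type (C) gives $\theta(1-\mathbb E[X_1Y_2])=0$, so $\theta=0$. The case $i=2$ follows by exchanging the indices $1$ and $2$. ∎

## E Proofs of Theorems 1 and 2

**Theorem 1.** Let $d\ge2d_1$. Append $d-d_1$ new units, each observed directly as its own feature, and then append $m-d$ zero columns to $W_{\pm\rho}$. Let $\mathcal V_r$ be the linear space of pairs on $\{0,1\}^d$ matching to order $r$. By Lemma 2, $\mathcal V_5$ contains the strictly positive pair

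$$P^0_\pm=P_{\pm\rho}\otimes\operatorname{Bernoulli}(1/3)^{\otimes(d-d_1)}.$$

We claim that none of the $2d$ polynomials $\det\int s_i\,hh^\top d\pi_\pm$ vanishes identically on $\mathcal V_5$. By symmetry, consider the sign $+$.

Suppose first that $i$ is a new unit. Under $P_+^0$, the form $u\mapsto\mathbb E[s_i(u^\top h)^2]$ equals $-\frac13\mathbb E(u^\top h)^2$ on the hyperplane $u_i=0$, so it is negative definite there. It is positive at $e_i$, and hence nonsingular.

Now let $i\le d_1$. By Lemma 3, there are pairs $\pi^1,\dots,\pi^{d_1},\pi^*$ on the old units, matching to order four, with

$$\int s_ih\,d\pi^a_+=e_a,\qquad\int s_i\,d\pi_+^*=1.$$

For a scalar $t$, put $\pi^a=t\pi^*$ for $d_1<a\le d-d_1$, and define

$$\pi_\pm=\sum_{a=1}^{d-d_1}\pi_\pm^a\otimes(\delta_{e_a}-\delta_0),$$

where the point masses are on the new units. A monomial that involves no new feature integrates to zero on both sides. Any other monomial of degree at most five has degree at most four in the old features. Hence $\pi\in\mathcal V_5$. Moreover,

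$$\int s_i\,hh^\top d\pi_+=\begin{pmatrix}0&I&tK\\ I&D&0\\ tK^\top&0&tI\end{pmatrix},$$

where $K$ and $D$ do not depend on $t$, and the last block row and column are absent if $d=2d_1$. The leading block of size $2d_1$ is invertible, and its Schur complement is $tI+O(t^2)$. So the matrix is nonsingular for small $t\ne0$, which proves the claim.

The product of the $2d$ determinants is therefore nonzero on a dense subset of $\mathcal V_5$. Choose a point of this subset so close to $P^0$ that, after division by the common mass, it satisfies $P_\pm\ge P_\pm^0/2$ and $\|P_\pm-P_\pm^0\|_1\le\rho$. Both laws satisfy (I)–(II), and they match to order five.

The bounds in part 1 and the upper bound in part 2 follow from smoothness in $\rho$ and the full rank of $W_0$. The entry $(W_\rho)_{11}=-a_\rho/\gamma_\rho$ has derivative $T/(T-\frac12)^2\neq0$ at zero. Since the rows of $W_0$ are distinct, $\operatorname{dist}(W_\rho,W_{-\rho})\ge c\rho$ for small $\rho$. ∎

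**Theorem 2.** By Lemma 1, $\chi^2(Q_+\|Q_-)=O(\rho^2\sigma^{-12})$. Take $\rho=\min\{\rho_0,c_0\sigma^6/\sqrt n\}$, with $c_0$ so small that $n\chi^2\le1/10$. The laws of the two samples are then within total variation distance $\frac12(e^{1/10}-1)^{1/2}<1/3$. Every test between them errs with probability at least $1/3$ under one of the two models. An estimate with error below $c\rho/2$ identifies the model, and the theorem follows. ∎

## F Proof of Theorem 3

Let $\delta=\|\mathcal K(W,P)-\mathcal K(W',P')\|$, with $h\sim P$ and $h'\sim P'$. All constants below depend only on $\Theta$. Since $\Theta$ is bounded, we may assume that $\delta$ is small.

Rigidity implies $\operatorname{Cov}(h)\succ0$. Indeed, suppose that $u^\top h$ is constant for some $u\ne0$. If the constant is zero, the multiples of $u$ violate (I). Otherwise we may scale it to one. Then $u=e_i$ for some $i$, and $e_i-e_j$ violates (I) for $j\ne i$. By compactness, $\operatorname{Cov}(h)\succeq cI$ on $\Theta$.

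**Reduction to a square matrix.** Put $\mu_i=\mathbb Es_i$. Since $s_i^2=1$, every bounded random variable $U$ satisfies

$$\operatorname{cum}(U,s_i,s_i,s_i)+3\mu_i\operatorname{cum}(U,s_i,s_i)=-2\operatorname{Cov}(U,s_i).$$

Take $U=u^\top W^\top h$ for a unit vector $u\in\ker W'$. Each $s_i$ is an affine function of $W^\top h$, and $u^\top W'^\top h'=0$. The left side is therefore $O(\delta)$, so $Wu=O(\delta)$. Thus

$$W=AW'+O(\delta),\qquad A=WW'^\dagger,$$

and both $A$ and $A^{-1}$ are bounded.

The map $x\mapsto2A^{-\top}(W'^\dagger)^\top x-\mathbf 1$ sends $W^\top h$ to $s$, and sends $W'^\top h'$ to $z=2A^{-\top}h'-\mathbf 1$. Let $N=\operatorname{Cov}(s)-\operatorname{Cov}(z)$. Moments are polynomials in cumulants, so

$$\mathbb Ef(s)=\mathbb E(G_Nf)(z)+O(\delta\|f\|)\qquad(\deg f\le6). \tag{9}$$

**Transferring the binary constraint.** Let $a$ be column $j$ of $A$, and let $g(v)=a^\top(v+\mathbf 1)-1$. Then $g(z)=2h'_j-1\in\{\pm1\}$. Put $\beta=-Na$ and $D=\beta^\top\nabla$.

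The Gaussian integration by parts identity $G_N(gf)=g\,G_Nf+(Na)^\top\nabla G_Nf$ is polynomial in $N$, so it holds for every symmetric $N$. It gives $G_N(g+D)=g\,G_N$ as operators. Hence $G_N[((g+D)^2-1)f]=(g^2-1)G_Nf$, which vanishes at $z$. By (9), with all functions now evaluated at $s$,

$$\mathbb E\big[(g^2-1+a^\top\beta)f+2g\,Df+D^2f\big]=O(\delta\|f\|)\qquad(\deg f\le4). \tag{10}$$

Substitute $f=(s_i^2-1)r$, which vanishes on the cube. This yields

$$\beta_i\,\mathbb E\big[2s_igr+\beta_ir+2s_iDr\big]=O(\delta\|r\|)\qquad(\deg r\le2). \tag{11}$$

The choice $r=s_i^2-1$ gives $4\beta_i^2=O(\delta)$, so $\beta=O(\sqrt\delta)$. Next, $f=1$ in (10) gives $\mathbb Eg^2=1+O(\sqrt\delta)$. Finally, $r=s_ig$ in (11) gives $\beta_i(2+O(\sqrt\delta))=O(\delta)$. Thus $\beta=O(\delta)$, and (10) becomes

$$\mathbb E[(g^2-1)f]=O(\delta\|f\|). \tag{12}$$

**Applying rigidity.** Taking $f=g^2-1$ gives $\mathbb E(g^2-1)^2=O(\delta)$. Since $g(s)=2a^\top h-1$, rigidity and compactness force $a$ to approach $\{0,e_1,\dots,e_d\}$ uniformly as $\delta\to0$. The point $0$ is excluded because $A^{-1}$ is bounded.

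Write $a=e_i+w$ with $w$ small. On the cube, $g^2-1$ equals the polynomial $f=4w^\top h\,(s_i+w^\top h)$. It satisfies $\|f\|=O(\|w\|)$ and $\mathbb Ef^2\ge c\|w\|^2$. By (12), $w=O(\delta)$.

This holds for every column of $A$, and $A^{-1}$ is bounded. So $A$ is within $O(\delta)$ of a permutation matrix, and $\operatorname{dist}(W,W')=O(\delta)$.

**The rate.** The moments of $x/\sigma$ through order twelve are uniformly bounded. Hence the empirical cumulants of $x$ of order $r\le6$ have error $O_P(\sigma^r/\sqrt n)$. The minimizer (6) satisfies $\operatorname{dist}(\hat W,W)\le2L\|\hat{\mathcal K}-\mathcal K(W,P)\|$. Its error is also bounded, because $\Theta$ is. ∎

## G Proof of Proposition 2

**Part 1.** Suppose that $(W',P')$ has the same cumulants of orders $1,3,4,5$. Repeat Appendix F with $\delta=0$. The reduction uses only orders three and four and the rigidity of $P$. Now (9) holds exactly for $\deg f\le5$, (10) for $\deg f\le3$, and (11) for affine $r$.

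Let $\beta_{ij}=-(NA)_{ij}$ and $\mu_j'=\mathbb E[2h_j'-1]$. Taking $r=s_i$ in (11) gives

$$\beta_{ij}(2\mu'_j+3\beta_{ij}\mu_i)=0.$$

Exchanging the two models replaces $A$ by $A^{-1}$ and $N$ by $-A^\top NA$. The same identity then reads

$$\beta_{ij}(2\mu_i-3\beta_{ij}\mu_j')=0.$$

If $\beta_{ij}\ne0$, these equations imply $(4+9\beta_{ij}^2)\mu_i=0$. So row $i$ of $N$ vanishes unless unit $i$ is fair. As at most one unit is fair and $N$ is symmetric, $N=\nu e_ie_i^\top$ for some $i$ and $\nu$.

If $\nu>0$, then $s_i$ shares four moments with the continuous variable $z_i+\mathcal N(0,\nu)$. This contradicts $\mathbb E(s_i^2-1)^2=0$. If $\nu<0$, choose a column $a$ of $A$ with $a_i\ne0$. The sign variable $g(z)$ then shares four moments with $g(s)+\mathcal N(0,|\nu|a_i^2)$, which gives the same contradiction.

Hence $N=0$, and (10) gives $\mathbb E(g^2-1)^2=0$ for every column of $A$. By rigidity and invertibility, $A$ is a permutation matrix.

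**Part 2.** Work in the space $\mathcal V_4\supseteq\mathcal V_5$ of Appendix E. The determinants in (II) are nonzero polynomials on it. So are the linear functions $\int s_i\,d\pi_\pm$: use $P^0$ for a new unit and $\pi^*\otimes\delta_0$ for an old one. Choose a point near $P^0$ at which none of these polynomials vanishes, and normalize it as before. The resulting laws match to order four, satisfy (I)–(II), and have no fair unit. ∎
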